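# Arbitrary Error Profiles for Convex Composite Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the misclassification error of a linear classifier depends on the convex proper composite loss used to train it. We show that the dependence can be arbitrary, even for linearly separable data whose labels are flipped at a fixed, arbitrarily small rate. Given a compact family of smooth, normalised losses and a continuous function from the family to $[0,1]$, we construct a single problem on which every loss has the prescribed error to within $\varepsilon$. We also determine the dimension this requires: a convex family spanned by $m\ge3$ linearly independent losses admits every such error profile in $\mathbb R^d$ if and only if $d\ge m$. Under mild conditions the plane suffices for $m=2$ and for every finite family. For example, interpolating between the logistic and exponential losses can trace out any error curve on a planar problem. It follows that any two inequivalent losses are incommensurable to the greatest possible extent, and that no finite number of evaluations suffices for black-box surrogate tuning.

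## 1 Introduction

A *surrogate* loss is minimised in place of the 0-1 loss to make learning tractable. *Surrogate tuning* is the search, within a family of surrogates, for the one whose minimiser classifies best on the problem at hand (Nock and Nielsen, 2008). The function being searched assigns to each loss the error of its minimiser. We call it the *error profile* of the problem, and we ask which functions can be error profiles.

Reid and Williamson (2010) characterised the convex proper composite losses and asked which is the best surrogate for a restricted hypothesis class. They gave a numerical example of two losses that are ranked in opposite orders by two problems, with gaps in 0-1 risk of about $0.055$ and $0.004$. They conjectured that no convex proper loss is best and suggested a minimax criterion instead. They also proposed tuning over low-dimensional families of weight functions, guided by evaluations of the 0-1 risk. Such a search can be guaranteed to work only if error profiles have some regularity.

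The known lower bounds make convex losses fail. For each convex potential and each rate of random label noise, Long and Servedio (2010) gave a separable planar problem on which the minimiser has error $1/2$. Mansour et al. (2022) extended this to asymmetric proper losses. With adversarial noise the error can be close to $1$ (Ben-David et al., 2012), and one distribution can make all convex margin losses suboptimal (Diakonikolas et al., 2020). In a related direction, Stephenson et al. (2021) showed that the cross-validation curve of ridge regression need not be quasi-convex. We know of no result that prescribes which losses succeed and which fail on the same problem.

We prescribe the errors of a whole continuum of losses at once, under random label noise alone, and in the least possible dimension. The statement is modelled on the "anything goes" theorems for excess demand (Debreu, 1974), positional voting (Saari, 1989) and generalisation curves (Chen et al., 2021).

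In §2 we define the losses, the problems and the notion of a universal family.

In §3 we show that in $\mathbb R^d$ nothing is gained by mixing more than $d$ losses at a time. This gives the lower bound on the dimension.

In §4 we develop a way of prescribing the risk minimiser, as a function of the loss, one coordinate at a time. The approximation results it needs are in §5.

In §6 we prove the main theorems, and in §7 we apply them to choosing and tuning a surrogate. We conclude in §8. Appendix A treats finite families in the plane.

## 2 Losses, Problems and Error Profiles

A *loss* is a pair $\lambda=(\lambda_1,\lambda_{-1})$ of non-negative, convex, twice continuously differentiable functions on $\mathbb R$ with

$$\lambda_1'<0<\lambda_{-1}',\qquad \lambda_1''+\lambda_{-1}''>0,\qquad \lambda_1'(0)+\lambda_{-1}'(0)=0.$$

Here $\lambda_y(z)$ is the penalty for the score $z$ when the label is $y$. We ignore additive constants throughout. Convexity and non-negativity imply

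$$\lambda_y'(z)\to0\ \text{ as } yz\to+\infty,\qquad \lambda_y(z)\to\infty\ \text{ as } yz\to-\infty. \tag{1}$$

Hence $q=\lambda_{-1}'/(\lambda_{-1}'-\lambda_1')$ is an increasing diffeomorphism of $\mathbb R$ onto $(0,1)$ with $q(0)=\frac12$. In the language of Reid and Williamson (2010, §4.1), $\lambda$ is a convex, strictly proper composite loss with link $q^{-1}$. Examples are the margin losses $\lambda_y(z)=\phi(yz)$ with $\phi(z)$ equal to $\log(1+e^{-z})$, $e^{-z}$ or $\sqrt{1+z^2}-z$. We do not assume symmetry. A *mixture* is a convex combination of losses, and is again a loss.

### 2.1 Label Noise and Risks

Fix a noise rate $\alpha\in(0,\frac12)$. If the label $y$ is flipped with probability $\alpha$, the expected penalty is $\tilde\lambda_y=(1-\alpha)\lambda_y+\alpha\lambda_{-y}$. This function has positive second derivative and tends to infinity in both directions. We write $F_y^\lambda=\tilde\lambda_y'$. The loss can be recovered from these derivatives, since

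$$(1-2\alpha)\lambda_y'=(1-\alpha)F_y^\lambda-\alpha F_{-y}^\lambda. \tag{2}$$

A *sample* is a finite list of labelled points $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ with masses $p_i>0$, where the $x_i$ span $\mathbb R^d$. Its *risk*

$$R_\lambda(\beta)=\sum_i p_i\,\tilde\lambda_{y_i}(\langle\beta,x_i\rangle)$$

is strictly convex and coercive, so it has a unique minimiser $\theta(\lambda)$. A *problem* is a sample of total mass one for which some $\theta^*$ satisfies $y_i\langle\theta^*,x_i\rangle>0$ for all $i$. Its *error profile* is

$$\operatorname{err}(\lambda)=\sum_{i:\ y_i\langle\theta(\lambda),x_i\rangle\le0}p_i .$$

Nothing below depends on how a zero score is classified. A classifier with error $\operatorname{err}$ has 0-1 risk $\alpha+(1-2\alpha)\operatorname{err}$ on the noisy labels. Note that the Bayes classifier of every problem is linear.

### 2.2 Normalised Losses

For $a,c>0$, the losses $\lambda$ and $a\lambda(c\,\cdot)$ always give the same classifier, and we call them *equivalent*. Since $F_1^\lambda(0)<0$, the zero of $F_1^\lambda$ is positive. So each loss is equivalent to exactly one loss with

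$$F_1^\lambda(1)=0,\qquad (F_1^\lambda)'(1)=1. \tag{3}$$

Let $\mathcal C_\alpha$ be the convex set of these *normalised* losses. We give it the metrisable topology of locally uniform convergence of the first and second derivatives.

Losses that share a link need the same $c$, because $F_1^\lambda$ vanishes at $q^{-1}(1-\alpha)$. Normalisation therefore takes their mixtures to mixtures. In particular, our setting includes mixing weight functions under a fixed link.

**Definition 1.** A compact set $K\subset\mathcal C_\alpha$ is *universal in $\mathbb R^d$* if, for every continuous $f:K\to[0,1]$ and every $\varepsilon>0$, some problem in $\mathbb R^d$ has $|\operatorname{err}(\lambda)-f(\lambda)|\le\varepsilon$ for all $\lambda\in K$.

Universality in $\mathbb R^d$ implies universality in $\mathbb R^{d+1}$: add the unit vector $e_{d+1}$ with label $1$ and a small mass.

## 3 Mixing More Losses than Dimensions

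We first establish a constraint that every profile obeys. It is an instance of a principle of Ward (1989) from multi-objective optimisation, that boundary points of an efficient set in $\mathbb R^d$ are efficient for at most $d$ of the objectives. We give a direct proof.

**Theorem 2.** Fix a sample in $\mathbb R^d$ and losses $\lambda^1,\dots,\lambda^m$. For every mixture $\lambda$ of these losses there is a mixture $\mu$ of at most $d$ of them such that $\theta(\mu)$ is a positive multiple of $\theta(\lambda)$.

**Proof.** The gradient $\nabla R_\lambda(0)$ is a negative multiple of $\sum_ip_iy_ix_i$. So if $\theta(\lambda)=0$, then every loss has minimiser $0$.

Otherwise put $g_j(t)=\nabla R_{\lambda^j}(t\theta(\lambda))$. Consider the set of $t\ge1$ for which $0$ lies in the convex hull of $g_1(t),\dots,g_m(t)$. This set is closed and contains $1$. It is bounded, because coercivity and convexity give $\langle g_j(t),\theta(\lambda)\rangle>0$ for all $j$ when $t$ is large. Let $t^*$ be its maximum.

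At $t^*$ the origin is not interior to the hull, since otherwise it would stay in the hull for slightly larger $t$. It therefore lies in a face of dimension at most $d-1$. By Carathéodory's theorem it is a convex combination of at most $d$ of the $g_j(t^*)$. The corresponding mixture has minimiser $t^*\theta(\lambda)$. ∎

**Corollary 3.** If $K\subset\mathcal C_\alpha$ is compact and convex and contains $m$ linearly independent losses, then $K$ is not universal in $\mathbb R^d$ for any $d<m$.

**Proof.** Consider the simplex with these $m$ vertices. Take $f$ equal to $0$ at its barycentre and to $1$ on its relative boundary. By Theorem 2, on every problem some boundary loss has the same error as the barycentre. Hence $\sup_K|\operatorname{err}-f|\ge\frac12$. ∎

## 4 Prescribing the Risk Minimiser

Our construction rests on a separation of scales. A coordinate that appears only in points of very small mass responds to the other coordinates but barely disturbs them. The minimiser can then be computed like the output of a feed-forward network whose activations are the $F_y^\lambda$.

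Fix a compact $K\subset\mathcal C_\alpha$, and give $C(K)$ the uniform norm. For $s\in C(K)$, possibly constant, write $F_y(s)$ for the function $\lambda\mapsto F_y^\lambda(s(\lambda))$. The map $(\lambda,z)\mapsto F_y^\lambda(z)$ and its $z$-derivative are jointly continuous. So (3) gives

$$F_1^\lambda(z)=(z-1)(1+o(1))\quad\text{as } z\to1,\ \text{uniformly on } K. \tag{4}$$

For $g\in C(K)$ and $\varepsilon>0$, put

$$\kappa(g,\varepsilon)=\min_K\,\min\{F_1(g+\varepsilon)-F_1(g),\ F_1(g)-F_1(g-\varepsilon)\}>0.$$

By strict monotonicity and joint continuity, every $\Phi\in C(K)$ satisfies

$$\|\Phi-F_1(g)\|<\kappa(g,\varepsilon)\ \Longrightarrow\ \Phi=F_1(s)\text{ for some } s\in C(K)\text{ with }\|s-g\|\le\varepsilon. \tag{5}$$

**Lemma 4.** The minimiser map $\theta:K\to\mathbb R^d$ of a sample is continuous. For each $\varepsilon>0$, the quantity $\langle\nabla R_\lambda(\theta(\lambda)+w),w\rangle$ has a positive lower bound over $\lambda\in K$ and $|w|=\varepsilon$. If the risk gradients of a sequence of samples converge to $\nabla R_\lambda(\beta)$, uniformly for $\lambda\in K$ and bounded $\beta$, then their minimiser maps converge uniformly to $\theta$.

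**Proof.** For fixed $\lambda$ the lower bound follows from strict convexity. A convex function whose gradient points strictly outwards on a sphere has a minimiser inside it. With the joint continuity of the gradient, this shows that $\theta$ is continuous. Compactness then makes the lower bound uniform in $\lambda$, and the same observation about spheres gives the last claim. ∎

To keep the data separable, we fix in advance a sequence $\theta^*=(\theta_1^*,\theta_2^*,\dots)$ of non-negative numbers with $\theta_2^*=1$. We truncate it to the dimension in use. A labelled point $(x,y)$ is *consistent* if $y\langle\theta^*,x\rangle\ge0$. A map $K\to\mathbb R^k$ is *attainable* if it is a uniform limit of minimiser maps of samples of consistent points.

### 4.1 The First Coordinate

Take finitely many consistent points $(b_i,y_i)$ with $b_i\in\mathbb R$, and numbers $c_i>0$. Put

$$v=-\sum_ic_ib_iF_{y_i}(b_i), \tag{6}$$

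where the sum may be empty. Give mass $1$ to the labelled point $(1,1)$ and mass $\delta c_i$ to $(b_i,y_i)$. By Lemma 4, the minimiser map $r_\delta$ of this sample tends uniformly to $1$ as $\delta\to0$. It satisfies $F_1(r_\delta)=-\delta\sum_ic_ib_iF_{y_i}(b_ir_\delta)$. So (4) gives

$$\delta^{-1}(r_\delta-1)\to v\quad\text{and}\quad\delta^{-1}\log r_\delta\to v\qquad\text{in } C(K). \tag{7}$$

### 4.2 Adding a Coordinate

Call a triple $(c,x,y)\in\mathbb R\times\mathbb R^k\times\{-1,1\}$ *allowed* if the point $(x,-\tau c)\in\mathbb R^{k+1}$ with label $y$ is consistent for all small $\tau>0$.

**Lemma 5.** Let $\theta:K\to\mathbb R^k$ be attainable and let $s\in C(K)$. Suppose $F_1(s)$ is a uniform limit of finite sums $\sum_ic_iF_{y_i}(\langle\theta,x_i\rangle)$ over allowed triples. Then $(\theta,s)$ is attainable.

**Proof.** Fix $\varepsilon>0$ and let $\kappa=\kappa(s,\varepsilon)$. Choose allowed triples such that

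$$\Phi_\lambda(\beta)=\sum_ic_iF^\lambda_{y_i}(\langle\beta,x_i\rangle)$$

is within $\kappa/3$ of $F_1^\lambda(s(\lambda))$ at $\beta=\theta(\lambda)$, for all $\lambda\in K$. Choose $\varepsilon'\in(0,\varepsilon]$ such that it is within $2\kappa/3$ whenever $|\beta-\theta(\lambda)|\le2\varepsilon'$. Then choose a consistent sample, with risk $R_\lambda$, whose minimiser map $\hat\theta$ is within $\varepsilon'$ of $\theta$.

Append a zero coordinate to the points of this sample. Add $(e_{k+1},1)$ with mass $\tau^2$, and add each $((x_i,-\tau c_i),y_i)$ with mass $\tau$. For small $\tau$ the new sample is consistent. Its risk is

$$R^\tau_\lambda(\beta,t)=R_\lambda(\beta)+\tau^2\tilde\lambda_1(t)+\tau\sum_i\tilde\lambda_{y_i}(\langle\beta,x_i\rangle-\tau c_it).$$

As $\tau\to0$, uniformly for $\lambda\in K$ and bounded $(\beta,t)$,

$$\nabla_\beta R_\lambda^\tau\to\nabla R_\lambda(\beta),\qquad \tau^{-2}\,\partial_tR_\lambda^\tau\to F_1^\lambda(t)-\Phi_\lambda(\beta).$$

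Consider the cylinder $|\beta-\hat\theta(\lambda)|\le\varepsilon'$, $|t-s(\lambda)|\le\varepsilon$. On its side, the outward derivative of $R^\tau_\lambda$ is positive for small $\tau$ by Lemma 4. The second limit is at least $\kappa/3$ on its top and at most $-\kappa/3$ on its bottom. So for small $\tau$, and all $\lambda\in K$, the minimum of $R_\lambda^\tau$ over the cylinder is attained in the interior. By convexity it is the global minimum, and it lies within $3\varepsilon$ of $(\theta(\lambda),s(\lambda))$. ∎

### 4.3 From a Coordinate to an Error Rate

Points of large mass and very small norm determine the error but hardly affect the minimiser. This device appears in the examples of Long and Servedio (2010) and Ben-David et al. (2012).

**Lemma 6.** Let $f:K\to[0,1]$ be continuous, $0<\varepsilon<1$ and $d\ge2$. Suppose an attainable $\theta:K\to\mathbb R^d$ satisfies $\theta_1>0$ and $|\theta_d/\theta_1-(1-f)|<\varepsilon/4$ on $K$. Then some problem in $\mathbb R^d$ has $|\operatorname{err}-f|\le\varepsilon$ on $K$.

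**Proof.** Both inequalities survive small uniform perturbations. So we may assume that $\theta$ is the minimiser map of a consistent sample, and we scale its masses to total $\varepsilon/4$.

Take an integer $N\ge2/\varepsilon$ and a small $\gamma>0$. Share the remaining mass equally among the *test points* $\gamma(e_d-\frac jNe_1)$, $1\le j\le N$, all with label $1$. We shall only use $\theta^*=e_2$, or $\theta^*=(1,1)$ with $d=2$, and in both cases the test points are consistent. Finally move every point $(x,y)$ to $(x+\gamma^2y\theta^*,y)$. The result is strictly separated by $\theta^*$, so it is a problem.

By Lemma 4, its minimiser map tends uniformly to $\theta$ as $\gamma\to0$. The score of the $j$th test point, divided by $\gamma\theta_1$, therefore tends uniformly to $\theta_d/\theta_1-j/N$. For small $\gamma$, this point is misclassified if $j/N>1-f+\varepsilon/4$ and correctly classified if $j/N<1-f-\varepsilon/4$. The misclassified fraction of the test points is thus within $\varepsilon/4+1/N$ of $f$. The error differs from this fraction by at most $\varepsilon/4$. ∎

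## 5 Products and Powers

We now ask which functions the sums in Lemma 5 can approximate. The first lemma adapts the duality argument of Cybenko (1989) and the differentiation argument of Leshno et al. (1993) to an activation that itself varies over $K$. A *test function* is a smooth, compactly supported function on $\mathbb R$.

**Lemma 7.** Let $r\in C(K)$ be positive and let $s=(s_2,\dots,s_k)$ be continuous on $K$. Let $E(r,s)$ be the closed linear span of the functions $F_y(br+\langle a,s\rangle)$, where $b\in\mathbb R$ and $a=(a_2,\dots,a_k)$ satisfies $ya_2\ge0$. Then $h(s/r)F_y(br)\in E(r,s)$ for every polynomial $h$, every $b$ and both labels $y$.

**Proof.** By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\sigma$ on $K$ that annihilates $E(r,s)$ also annihilates these functions. Put $p=s/r$. For a test function $\chi$, let

$$\Psi_y(a)=\int_K\int_{\mathbb R}\chi(b-\langle a,p\rangle)F_y(br)\,db\,d\sigma=\int_{\mathbb R}\chi(b)\int_KF_y(br+\langle a,s\rangle)\,d\sigma\,db .$$

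The first expression shows that $\Psi_y$ is smooth. The second shows that it vanishes on the half-space $ya_2\ge0$. Hence all its partial derivatives vanish at $0$. For a multi-index $\nu$, this says

$$\int\chi^{(|\nu|)}(b)P_y(b)\,db=0,\qquad\text{where }P_y(b)=\int_Kp^\nu F_y(br)\,d\sigma .$$

Since $\chi$ is arbitrary, $P_1$ and $P_{-1}$ are polynomials. By (2), so are the two functions $Q_y(b)=\int_Kp^\nu\lambda_y'(br)\,d\sigma$.

For $yb\ge0$ we have $|\lambda_y'(br)|\le|\lambda_y'(0)|$. So (1) and dominated convergence give $Q_y(b)\to0$ as $yb\to\infty$. Thus $Q_1=Q_{-1}=0$, and therefore $P_1=P_{-1}=0$. ∎

Lemma 7 gives non-linear functions of the ratios $s_j/r$. To reach the optimal dimension we also need non-linear functions of $r$ itself. Now $r$ acts on the loss by dilation, which becomes a translation in logarithmic coordinates.

Write $D$ for the distributional derivative. Call $H\in C(\mathbb R)$ *degenerate* if $P(D)H=0$ for some non-zero polynomial $P$. The degenerate functions form a translation-invariant linear space.

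**Lemma 8.** A bounded, monotone, non-constant $C^1$ function on $\mathbb R$ is not degenerate. In particular, $t\mapsto\lambda_1'(e^t)$ is not degenerate for any loss $\lambda$.

**Proof.** The derivative of such a function $H$ is integrable and non-zero. If $P(D)H=0$, then the Fourier transform of $H'$ is continuous and vanishes outside a finite set. So $H'=0$, a contradiction. The second claim follows from (1) and $\lambda_1'(0)<0$. ∎

**Lemma 9.** Suppose $V=\operatorname{span}K$ is finite-dimensional. Let $\lambda\mapsto H_\lambda$ be a linear map $V\to C(\mathbb R)$ whose range contains a function that is not degenerate. Then there are a non-zero $\Lambda\in V^*$ and test functions $\chi_0,\chi_1,\dots$ such that, for each $n$ and uniformly on $K$,

$$\int\chi_n(t)H_\lambda(t+\omega)\,dt=\Lambda(\lambda)\,\omega^n+O(|\omega|^{n+1})\quad\text{as }\omega\to0 .$$

**Proof.** Let $M_n=\operatorname{span}\{D^iH_\lambda:\lambda\in V,\ 0\le i<n\}$ and $N_n=\{\lambda\in V:D^nH_\lambda\in M_n\}$. Differentiating shows that $N_n\subseteq N_{n+1}$.

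If $N_n=V$, then the finite-dimensional space $M_n$ contains every $H_\lambda$ and is invariant under $D$. Every $H_\lambda$ would then be degenerate. So the $N_n$ form an increasing chain of proper subspaces of $V$, and some non-zero $\Lambda\in V^*$ vanishes on all of them.

It follows that there is a well-defined linear functional on $M_{n+1}$ that vanishes on $M_n$ and sends $D^nH_\lambda$ to $n!\,\Lambda(\lambda)$. Test functions separate distributions, so every linear functional on the finite-dimensional space $M_{n+1}$ is the pairing with some test function. Let $\chi_n$ represent this one.

The integral in the statement is smooth in $\omega$ and linear in $\lambda$. Its $i$th derivative at $0$ is $\langle D^iH_\lambda,\chi_n\rangle$. Taylor's theorem completes the proof. ∎

## 6 Universal Families

We can now show that the lower bound of Corollary 3 is sharp.

### 6.1 Three or More Dimensions

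**Theorem 10.** Let $\alpha\in(0,\frac12)$ and let $K\subset\mathcal C_\alpha$ be compact.

1. For every continuous $f:K\to[0,1]$ and every $\varepsilon>0$, there is a problem, in some finite dimension, with $|\operatorname{err}-f|\le\varepsilon$ on $K$.
2. If $K$ is finite, or its span has dimension two, then $K$ is universal in $\mathbb R^3$.
3. If the span of $K$ has finite dimension $m\ge3$, then $K$ is universal in $\mathbb R^m$.

**Proof.** Take $\theta^*=e_2$ and assume $\varepsilon<1$. Let $\mathcal F$ be the space of functionals $\sum_ic_iF_{y_i}(b_i)$, and let $\mathcal F_+$ be the convex cone of such sums with every $c_iy_i\le0$.

By (2), $\mathcal F$ separates the points of $V=\operatorname{span}K$. So if $V$ is finite-dimensional, then $\mathcal F$ restricts to all of $V^*$. In that case $\mathcal F_+$ spans $V^*$ and has non-empty interior there.

*The first $d-1$ coordinates.* Suppose we have chosen $v$ of the form (6), and $u=(u_2,\dots,u_{d-1})$ in $\mathcal F$ with $u_2+v\in\mathcal F_+$. Write $u_j+v=\sum_ic_{ji}F_{y_{ji}}(b_{ji})$, with $c_{2i}y_{2i}\le0$. For small $\delta$, use (5) with $g=1$ to define $s_{j,\delta}$ by

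$$F_1(s_{j,\delta})=\delta\sum_ic_{ji}F_{y_{ji}}(b_{ji}r_\delta).$$

The triples $(\delta c_{ji},b_{ji}e_1,y_{ji})$ are allowed. For $j=2$ this follows from the sign condition, and for $j>2$ the points involved have second coordinate zero. By Lemma 5, $(r_\delta,s_\delta)$ is attainable. By (4) and (7),

$$u_{j,\delta}:=\delta^{-1}(s_{j,\delta}/r_\delta-1)\to u_j\quad\text{in } C(K).$$

Let $E_\delta=E(r_\delta,s_\delta)$. Let $E$ be the set of $\Phi\in C(K)$ whose distance from $E_\delta$ tends to zero with $\delta$. This is a closed linear subspace. Lemma 7 gives

$$h(u_\delta)F_y(br_\delta)\in E_\delta \tag{8}$$

for every polynomial $h$, and so

$$h(u)\,\xi\in E\quad\text{for all }\xi\in\mathcal F. \tag{9}$$

*The last coordinate.* Put $g=1-f$. We claim it suffices to arrange that

$$\operatorname{dist}(F_1(g),E)<\kappa(g,\varepsilon/8). \tag{10}$$

Indeed, for all small $\delta$, (5) then gives an $s$ with $F_1(s)\in E_\delta$ and $\|s-g\|\le\varepsilon/8$. Every real multiple of a generator of $E_\delta$ comes from an allowed triple, because $ya_2\ge0$. So $(r_\delta,s_\delta,s)$ is attainable by Lemma 5. Since $r_\delta\to1$, Lemma 6 applies for small $\delta$.

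*Part 1.* Take $v=u_2=0$. The function $F_1(2)$ is positive on $K$. By the Stone–Weierstrass theorem, $F_1(g)/F_1(2)$ can be approximated as closely as we wish by a polynomial in finitely many elements of $\mathcal F$. Take these as $u_3,\dots,u_{d-1}$. Then (9) with $\xi=F_1(2)$ gives (10).

*Part 2.* Take $v=0$ and $d=3$. The functionals that are not injective on $K$ lie in finitely many proper subspaces of $V^*$. (If $\dim V=2$, then $K$ lies on a line by (3).) So we can choose an injective $u_2\in\mathcal F_+$. Polynomials in $u_2$ are dense in $C(K)$, and (9) with $\xi=F_1(2)$ gives $E=C(K)$.

*Part 3.* Take $d=m$. Let $\iota\in V^*$ be the functional $\lambda\mapsto(F_1^\lambda)'(1)$, which equals $1$ on $K$. By Lemma 8, we may apply Lemma 9 with $H_\lambda(t)=\lambda_1'(e^t)$. This gives $\Lambda$ and the $\chi_n$.

The functionals $F_y(b)$ with $b\ne0$ span $V^*$, so we can choose $v=-bF_y(b)\notin\mathbb R\iota$. Since $m\ge3$, the subspaces $\operatorname{span}\{\iota,v\}$ and $\operatorname{span}\{\iota,\Lambda\}$ are proper. Choose $u_2\in\mathcal F_+-v$ outside both. There is then a $\mu\in V$ such that

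$$\iota(\mu)=u_2(\mu)=0,\qquad v(\mu)\ne0,\qquad\text{and}\quad\Lambda(\mu)\ne0\ \text{ unless }\Lambda\in\mathbb R\iota .$$

Extend $\iota,u_2$ to a basis $\iota,u_2,\dots,u_{m-1}$ of the functionals that vanish at $\mu$. Adding $v$ gives a basis of $V^*$, so $(u,v)$ is injective on $K$.

By (2), $H_\lambda(t+\log r_\delta)=\lambda_1'(e^tr_\delta)$ is a fixed linear combination of $F_1(e^tr_\delta)$ and $F_{-1}(e^tr_\delta)$. So by (8), and the uniform convergence of Riemann sums, $E_\delta$ contains

$$\delta^{-n}h(u_\delta)\int\chi_n(t)H_\lambda(t+\log r_\delta)\,dt .$$

By Lemma 9 and (7), this tends uniformly to $h(u)\Lambda v^n$. Hence

$$h(u)\,\Lambda\,v^n\in E\quad\text{for all polynomials } h\text{ and all } n\ge0. \tag{11}$$

We claim that $h(u)v^n\in E$ for all $h$ and $n$. If $\Lambda\in\mathbb R\iota$, this is (11). Otherwise, on $K$ we have $\Lambda=cv+h_0(u)$, where $c=\Lambda(\mu)/v(\mu)\ne0$ and $h_0$ is affine. The case $n=0$ is (9) with $\xi=\iota$, and induction on $n$ follows from

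$$c\,h(u)v^{n+1}=h(u)\Lambda v^n-h(u)h_0(u)v^n .$$

So $E$ contains every polynomial in $(u,v)$. By the Stone–Weierstrass theorem, $E=C(K)$. ∎

Together with Corollary 3, this gives the exact threshold.

**Corollary 11.** Let $K\subset\mathcal C_\alpha$ be compact and convex, with span of finite dimension $m\ge3$. Then $K$ is universal in $\mathbb R^d$ if and only if $d\ge m$.

### 6.2 The Plane

In one dimension every loss has error zero, so the plane is the best one can hope for. Separability leaves less room there, and we need two mild conditions.

Call $\alpha$ *exceptional* for $\lambda$ if $t\mapsto F_1^\lambda(e^t)$ is degenerate. This depends only on the equivalence class of $\lambda$. By Lemma 8, a Lipschitz loss has no exceptional rate. No loss has two, since a linear combination of the two degenerate functions would equal $\lambda_1'(e^t)$.

**Theorem 12.** Let $K\subset\mathcal C_\alpha$ be compact. Suppose its members share a link or are all real analytic. Then $K$ is universal in $\mathbb R^2$ in each of the following cases.

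1. The span of $K$ has dimension two, and $\alpha$ is non-exceptional for some member of $K$.
2. $K$ is finite, and $\alpha$ is non-exceptional for every member of $K$.

**Proof.** Take $\theta^*=(1,1)$. A point $(b,y)$ with $yb>0$ is consistent, and $(c,b,y)$ is then allowed for every real $c$.

The functionals $F_y(b)$ with $yb>0$ separate the points of $V=\operatorname{span}K$. For analytic losses this is the identity theorem together with (2). For a shared link it follows from the identities

$$F_1^\lambda=(q-1+\alpha)(\lambda_{-1}'-\lambda_1'),\qquad F_{-1}^\lambda=(q-\alpha)(\lambda_{-1}'-\lambda_1'),$$

which hold throughout $V$. So the functionals (6) form a convex cone with interior in $V^*$, and we can choose $v$ injective on $K$.

Let $E_\delta$ be the closed span of the $F_y(br_\delta)$ with $yb>0$, and define $E$ as before. By Lemmas 5 and 6, it again suffices to show that $E=C(K)$. Letting $\delta\to0$ shows that $V^*\subseteq E$.

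In case 1, apply Lemma 9 with $H_\lambda(t)=F_1^\lambda(e^t)$. As in (11), $\Lambda v^n\in E$ for all $n$. Since $\iota,v$ is a basis of $V^*$, the functional $\Lambda$ is a non-zero affine function of $v$ on $K$. The induction in Theorem 10 gives $v^n\in E$ for all $n$, so $E=C(K)$.

Case 2 is proved in Appendix A. ∎

For example, the margin losses

$$\phi_t(z)=(1-t)\log(1+e^{-z})+t\,e^{-z/2},\qquad t\in[0,1],$$

share the logit link, and $\phi_0$ is Lipschitz. So at every noise rate, every continuous curve $[0,1]\to[0,1]$ is uniformly approximated by $t\mapsto\operatorname{err}(\phi_t)$ on planar problems.

## 7 Choosing and Tuning a Surrogate

The minimax criterion of Reid and Williamson (2010, §7.1) scores a loss $\lambda$ in a class $\mathcal L$ by $\Upsilon_{\mathcal L}(\lambda)$. This is the worst-case excess of the 0-1 risk of its minimiser over that of the best loss in $\mathcal L$. We take the worst case over distributions for which the minimisers exist.

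**Corollary 13.** Let $\alpha\in(0,\frac12)$ and $\varepsilon>0$.

1. If $K\subset\mathcal C_\alpha$ is compact and $\mu\in\mathcal C_\alpha\setminus K$, then some problem has $\operatorname{err}(\mu)\le\varepsilon$ and $\operatorname{err}\ge1-\varepsilon$ throughout $K$. If $K$ is finite, the problem can be taken in $\mathbb R^3$.
2. If $\mathcal L$ contains two inequivalent losses, then for linear predictors on $\mathbb R^3$ every $\lambda\in\mathcal L$ has $\Upsilon_{\mathcal L}(\lambda)=1$.

**Proof.** For the first claim, apply Theorem 10 to $K\cup\{\mu\}$. For the second, take $\mu\in\mathcal L$ inequivalent to $\lambda$ and normalise both. The first claim gives a gap in 0-1 risk of at least $(1-2\alpha)(1-2\varepsilon)$. Let $\alpha$ and $\varepsilon$ tend to zero. ∎

Thus tuning can gain almost everything, and the minimax criterion distinguishes no loss from any other. The gain can also be impossible to find. A *black-box tuner* with budget $T$ names $T$ losses in $K$, adaptively and possibly at random. After naming each loss, it is told its error to within $\varepsilon$.

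**Corollary 14.** Let $K$ be infinite and universal in $\mathbb R^d$, and let $\varepsilon>0$. For every black-box tuner with a finite budget, there are a problem in $\mathbb R^d$ and valid answers with the following property. Some loss in $K$ has error at most $\varepsilon$, but with probability at least $1-\varepsilon$ every loss named has error at least $1-\varepsilon$.

**Proof.** Choose $N\ge T/\varepsilon$ disjoint non-empty open subsets of $K$. Run the tuner with every answer equal to $1$. One of these sets, say $U$, is visited with probability at most $T/N$. Take a continuous $f:K\to[0,1]$ that equals $1$ outside $U$ and vanishes somewhere in $U$. Take a problem whose profile is within $\varepsilon$ of $f$. The answers $f(\lambda)$ are valid, and they equal $1$ until $U$ is visited. ∎

This applies already to the one-parameter family $\phi_t$ in the plane.

## 8 Conclusions

For linear classifiers in $\mathbb R^d$, every classifier obtained by mixing convex losses can be obtained by mixing at most $d$ of them. On the mixtures of $d\ge3$ linearly independent normalised losses, the error can approximate any continuous function. This holds even when the losses share a link, so that they agree on the optimal score for every class probability. It also holds for arbitrarily low noise and with a linear Bayes classifier. The incommensurability found by Reid and Williamson is therefore as severe as it could be, and guarantees for black-box tuning need further assumptions on the data.

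Our results have three limitations. The links map onto the whole real line, so convex proper losses with the identity link are not covered. We do not know whether the extra conditions in Theorem 12 are necessary. Finally, we do not bound the number of points or the margin of the problems constructed.

Some loss of margin is unavoidable. Suppose $|x_i|\le1$, a unit vector $\theta^*$ separates the data with margin $\gamma$, and $\lambda$ is $B$-Lipschitz. Then $yF_y^\lambda\le\alpha B$ everywhere, and $yF_y^\lambda\le-(1-2\alpha)\lambda_{-1}'(0)$ at misclassified points. Stationarity of the risk in the direction $\theta^*$ gives

$$(1-2\alpha)\,\lambda_{-1}'(0)\,\gamma\operatorname{err}(\lambda)\le\alpha B\,(1-\operatorname{err}(\lambda)).$$

So errors close to $1$ require small margins. Which profiles remain possible at a fixed margin is an open question.

## Appendix A. Finite Families in the Plane

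We prove case 2 of Theorem 12, keeping the notation of its proof. Put $H_\lambda(t)=F_1^\lambda(e^t)$.

The distributions $\sum_{\lambda\in K}P_\lambda(D)H_\lambda$, with each $P_\lambda$ a polynomial, form a finitely generated module $M$ over $\mathbb R[\zeta]$, where $\zeta$ acts as $D$. Its quotient by the torsion submodule is free. No $H_\lambda$ vanishes in this quotient, because none is degenerate. A generic real combination of the coordinates of the quotient therefore gives a module homomorphism $\pi:M\to\mathbb R[\zeta]$ with $\pi(H_\lambda)\ne0$ for every $\lambda\in K$. Let $a_\lambda\zeta^{n_\lambda}$ be the leading term of $\pi(H_\lambda)$.

As in Lemma 9, for each $n\ge0$ choose a test function $\chi_n$ that represents the functional "coefficient of $\zeta^n$ in $\pi(\cdot)$" on the span of the $D^iH_\lambda$ with $i\le n$. Put

$$J_{n,\lambda}(\omega)=\int\chi_n(t)H_\lambda(t+\omega)\,dt .$$

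For $i\le n$, the derivative $J_{n,\lambda}^{(i)}(0)$ is the coefficient of $\zeta^{n-i}$ in $\pi(H_\lambda)$. This is $0$ when $i<n-n_\lambda$ and $a_\lambda$ when $i=n-n_\lambda$. By Taylor's theorem and (7),

$$\delta^{\,n_\lambda-n}J_{n,\lambda}(\log r_\delta(\lambda))\ \to\ \begin{cases}a_\lambda\,v(\lambda)^{n-n_\lambda}/(n-n_\lambda)!&\text{if } n\ge n_\lambda,\\ 0&\text{if } n<n_\lambda.\end{cases}$$

The limit is the $n$th Taylor coefficient of $a_\lambda\zeta^{n_\lambda}e^{v(\lambda)\zeta}$. These $|K|$ entire functions are linearly independent, because the numbers $v(\lambda)$ are distinct. So some $|K|$ values of $n$ give a non-singular limit matrix.

The factors $\delta^{-n}$ and $\delta^{n_\lambda}$ only rescale rows and columns. Hence, for small $\delta$, the corresponding $|K|$ functions $\lambda\mapsto J_{n,\lambda}(\log r_\delta(\lambda))$ are linearly independent. Each is a limit of Riemann sums of the functions $F_1(e^tr_\delta)$, so each lies in $E_\delta$. Thus $E_\delta=C(K)$ for all small $\delta$, and $E=C(K)$. ∎

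## References

S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012. arXiv:1206.6442.

L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2:303–314, 1989.

G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1:15–21, 1974.

I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020. arXiv:2006.06742.

M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

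Y. Mansour, R. Nock and R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

R. Nock and F. Nielsen. On the efficient minimization of classification calibrated surrogates. *NIPS*, 2008.

M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422, 2010. Section numbers refer to arXiv:0912.3301.

D. G. Saari. A dictionary for voting paradoxes. *Journal of Economic Theory*, 48:443–475, 1989.

W. T. Stephenson, Z. Frangella, M. Udell and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021. arXiv:2107.09194.

J. Ward. Structure of efficient sets for convex objectives. *Mathematics of Operations Research*, 14(2):249–257, 1989.
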